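\documentclass[12pt,onecolumn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\QED}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{\LARGE\bf Worst-Case Capacity of Acyclic Fluid Traffic Networks with Spillback under Merge Priority Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many transportation systems, the only control at a merging junction is the choice of who goes first.
We determine how much of a network's nominal capacity this control can guarantee.
The model is an acyclic fluid network with fixed routes, finite storage, instantaneous spillback, proportional discharging, and Markov-modulated, possibly correlated, inflows.
If the network has $d$ binary diverging junctions, then static priorities proportional to the mean flows are stabilizing whenever every link has load below $1/(d+1)$.
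This constant is optimal.
Above it, there are freeways with $d$ off-ramps that no rule can stabilize without holding traffic back, even a rule that knows the future.
With one route per origin, the threshold is exact for every tree in which some origin reaches all diverging junctions, and we determine it within a factor of two for all other trees.
When an origin may split its inflow over several routes, we further show that (i) independent on-off inflows improve the worst case by at most a logarithmic factor and (ii) networks of identical links can be unstabilizable at arbitrarily low load.
\end{abstract}

\section{Introduction}

Traffic flows with different origins and destinations interact at two kinds of junctions.
At a merging junction, priorities divide the room on the downstream link among the approaches.
At a diverging junction, a queue for one branch delays the traffic bound for all branches.
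Since links have finite storage, such a queue spills back and can stop flows that never use the congested branch.

Jin and Wen \cite{jw} studied this interaction for two on-off flows that merge, share a link, and diverge.
They asked when static priorities can keep the queues bounded.
Their answer was the nominal condition: the \emph{load} of each link, i.e.\ its mean flow divided by its capacity, should be less than one.
They concluded that the diverging junction costs no throughput, and they proposed general networks and feedback priorities as the next steps.
Both steps lead to one question: how much of the nominal capacity of a network can priorities deliver?

In this paper, we answer the worst-case form of this question for acyclic fluid networks with fixed routes and Markov-modulated inflows.
A \emph{priority rule} is any way of dividing the available room that leaves none of it unused while traffic is waiting.
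Let $d$ be the number of diverging junctions, where a junction with $j$ branches is counted $j-1$ times.
Our contributions are the following.
\begin{enumerate}[(i)]
\item Static priorities proportional to the mean flows stabilize the network if all loads are below $1/(d+1)$ (Theorem~\ref{thm_1}).
The bound does not involve the number of flows, the number of merging junctions, the storage spaces, or the burstiness of the inflows.
\item No priority rule has a better guarantee, even if it observes the whole network and all future inflows (Theorem~\ref{thm_2}).
For networks with one route per origin, the guaranteed load is exactly $1/(d+1)$ on each tree in which some origin reaches every diverging junction, and it equals one if and only if there is no diverging junction (Corollary~\ref{cor}).
\item The instances behind (ii) use correlated inflows and very unequal links.
If origins may have several routes, either feature can be removed (Theorem~\ref{thm_3}).
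With independent on-off inflows, all priority rules can fail at load $O(\log d/d)$.
With identical links, they can fail at any positive load, in a network whose size is polynomial in the inverse of that load.
\end{enumerate}
Thus the static rule suggested by \cite{jw} is optimal in the worst case, but diverging junctions do cost throughput.
In particular, once the storage bound of the common link is enforced, the nominal condition in \cite[Theorem 2]{jw} is not sufficient; Section~\ref{sec_example} gives an instance with two independent on-off flows.

Our junctions follow Daganzo \cite{daganzo}.
For constant inflows, Coogan and Arcak \cite{ca} proved that a strictly feasible acyclic network has a unique equilibrium, which is locally stable, and Sipione and Como \cite{sc} studied equilibria of multi-commodity networks.
For random capacities, Jin and Amin \cite{ja} bounded the throughput lost to spillback on two links, and Tang and Jin \cite{tj} obtained min-cut theorems for one origin-destination pair, with controls that may route and hold traffic.
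Metering of freeway networks is treated in \cite{psi}.
In interconnection networks, the harm done by spillback is known as tree saturation \cite{pn}.
Baron, Ginosar, and Keslassy \cite{bgk} showed that a merge with a small buffer can be unstable below capacity under several scheduling rules, and suggested weighted sharing as a remedy.
With infinite storage, instability at low load \cite{bramson} and guarantees that shrink with the size of the network \cite{cl} are classical, but there instability requires cycles.
We know of no earlier tight guarantee for priorities in networks with spillback.

Several of our tools are borrowed.
Rate-proportional weights go back to Parekh and Gallager \cite{pg}.
The idea of following a blockage downstream to a link at capacity is used for equilibria in \cite[Proposition 3]{ca}.
We also use the burstiness bounds of Cruz \cite{cruz} and a piecewise-linear Lyapunov function in the style of Dai and Weiss \cite{dw}.

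Section~\ref{sec_static} defines the model and proves the guarantee.
Section~\ref{sec_any} proves the matching bound for arbitrary rules.
Section~\ref{sec_robust} treats independent inflows and identical links.
Section~\ref{sec_example} returns to the network of \cite{jw}, and Section~\ref{sec_conclusion} lists what remains open.

\section{Analysis of static priorities}
\label{sec_static}

In this section, we show that a queued origin always keeps some part of the network working, and we turn this fact into a stability criterion.

\subsection{Model and main result}

A \emph{network} is a finite acyclic system of links and junctions, together with a set of routes.
A \emph{merging junction} has one or more incoming links and one outgoing link.
A \emph{diverging junction} has one incoming link and at least two outgoing links, called its branches.
We write $e\to g$ if link $g$ begins where link $e$ ends.
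An \emph{origin} is a link with no upstream junction, an \emph{exit} is a link with no downstream junction, and the other links are \emph{internal}; no link is both an origin and an exit.
Each class $k$ follows a fixed route from an origin to an exit.
Every link lies on a route, and hence so does every turn $e\to g$.
A network is \emph{single-route} if each origin has one class, as in \cite{jw}.
It is a \emph{tree} if it has no undirected cycle.

An \emph{instance} on a network specifies the following data.
Each link has a capacity $F_e>0$.
Each internal link has a storage space $\theta_e\in(0,\infty)$; origins have unlimited storage and exits store nothing.
The vector of inflows $A_o(t)\ge0$ to the origins is a function of an irreducible finite-state Markov chain, with means $\bar a_o>0$.
A fixed fraction $\pi_k>0$ of an origin's inflow belongs to each of its classes $k$.
Let $w_e$ be the total mean inflow of the classes that use $e$.
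The \emph{load} of the instance is
\[
\rho=\max_e w_e/F_e .
\]

A \emph{state} $q$ consists of the queues $q_o\ge0$ at the origins and the class contents $q_e^k\ge0$ of the internal links, with $q_e=\sum_kq_e^k\le\theta_e$.
Let $f_e^k\ge0$ be the flow of class $k$ out of link $e$.
It is also the flow $u_g^k$ into the next link $g$ of the route.
Write $f_e$ and $u_e$ for the sums over classes, with $u_e=0$ for origins and $f_e=u_e$ for exits.
A link $e$ is \emph{restrained} if $q_e>0$ and $f_e<F_e$.
A link $g$ is \emph{saturated} if $u_g=F_g$, or if it is full ($q_g=\theta_g$) and $u_g\ge f_g$.
A flow vector is \emph{admissible} at $q$ if it satisfies:
\begin{enumerate}[(F1)]
\item \emph{Capacity:} $f_e\le F_e$ and $u_e\le F_e$.
\item \emph{Proportional discharging:} $f_o^k=\pi_kf_o$ at origins, and $q_ef_e^k=q_e^kf_e$ on internal links.
\item \emph{No holding:} if $e$ is restrained, then some link $g$ with $e\to g$ is saturated.
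\end{enumerate}
\emph{Static priorities} are numbers $\phi_e\ge0$ that sum to one over the incoming links of each junction; thus $\phi_e=1$ at a diverging junction.
They impose one more condition:
\begin{enumerate}
\item[(F4)] \emph{Priority:} if $e$ is restrained and $e\to g$, then $f_e\ge\phi_eu_g$.
\end{enumerate}

A \emph{trajectory} is a Lipschitz path $Q(t)$ of states such that, for almost every $t$,
\begin{align*}
\frac{d}{dt}Q_o=A_o-f_o,\qquad \frac{d}{dt}Q_e^k=u_e^k-f_e^k,
\end{align*}
where $f(t)$ is a convex combination of vectors admissible at $Q(t)$.
It is a \emph{$\phi$-trajectory} if these vectors also satisfy (F4).
Convex combinations are the usual way to define solutions of discontinuous dynamics.
Our results hold for all trajectories, and so in particular for classical solutions.
We use two facts without further mention.
A linear inequality satisfied by all the allowed vectors at $Q(t)$ is satisfied by $f(t)$.
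Also, inflow equals outflow at almost every time at which a link is empty.

Following \cite{jw}, we say that $\phi$ \emph{stabilizes} an instance if there is $Z<\infty$ such that all $\phi$-trajectories, from all initial conditions, satisfy
\begin{align}
\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E\Big[\sum_oQ_o(r)\Big]dr\le Z.
\label{eq_stable}
\end{align}

Let $d$ be the sum, over the diverging junctions, of the number of branches minus one.
Let $d_s$ be the same sum over the diverging junctions reachable from origin $s$ by a directed path, which need not be a route.
Let $\hat d=\max_sd_s$.

\begin{Theorem}
\label{thm_1}
Consider an instance with load $\rho$ on an acyclic network.
For each turn $e\to g$ at a merging junction, set $\phi_e=w_e/w_g$.
These priorities stabilize the instance if
\[
\rho<\frac1{d+1}.
\]
They also stabilize it if $\hat d\ge1$ and $\rho<1/(2\hat d)$.
\end{Theorem}

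For $d=0$ this is the nominal condition, which \cite{jw} obtained for a single merging junction.
The second bound is useful in large networks where each origin reaches only a few diverging junctions.

\subsection{Proof of Theorem~\ref{thm_1}}

First, we check that the model has solutions.

\begin{Lemma}
\label{lmm_exist}
A $\phi$-trajectory exists for every $\phi$, every initial state, and every inflow path.
\end{Lemma}

\emph{Proof:}
Take a time step $\Delta$, and in each step treat the junctions from downstream to upstream.
Link $e$ can send $S_e=\min\{F_e,q_e/\Delta\}$.
Link $g$ can receive $R_g=\min\{F_g,f_g+(\theta_g-q_g)/\Delta\}$, or $R_g=F_g$ if it is an exit.
Split all flows into classes by (F2).
At a diverging junction, take the largest $f_e\le S_e$ such that $u_g\le R_g$ on all branches.
At a merging junction, choose flows with $\min\{S_e,\phi_eR_g\}\le f_e\le S_e$ and with sum $\min\{R_g,\sum_eS_e\}$.
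The resulting Euler step stays in the state space.

Consider a limit of such pairs $(q,f)$ as $\Delta\to0$.
It satisfies (F1) and (F2).
If $e$ is restrained in the limit, then eventually $f_e<S_e$.
Hence (F4) holds, and some successor $g$ has $u_g=R_g$.
The latter means that $u_g=F_g$, or that $u_g\ge f_g$ and $\theta_g-q_g\le\Delta F_g$.
So the limit satisfies (F3) and (F4).

The pairs satisfying (F1)--(F4) form a closed set with bounded flows.
Their convex hulls in $f$ therefore define an upper semicontinuous map with compact convex values, and the Euler polygons are approximate solutions of the corresponding differential inclusion.
The Arzel\`a--Ascoli theorem and the convergence theorem \cite[Section 1.4]{ac}, by which a limit of such approximate solutions is a solution, give a $\phi$-trajectory.
\QED

Second, we trace each queue to a link that works at capacity.

\begin{Lemma}
\label{lmm_path}
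Let $f$ be admissible at $q$, and let $q_e>0$.
Then $f_e=F_e$, or there is a path $e=e_0\to\cdots\to e_n$ with $n\ge1$ and $u_{e_n}=F_{e_n}$ such that $e_0,\dots,e_{n-1}$ are restrained and each of $e_1,\dots,e_{n-1}$ is full with $u_{e_i}\ge f_{e_i}$.
\end{Lemma}

\emph{Proof:}
If $e$ is restrained, take a saturated successor $g$.
If $u_g=F_g$, stop.
Otherwise $g$ is full and $f_g\le u_g<F_g$, so $g$ is restrained and we continue from it.
The process ends because the network is acyclic.
\QED

Third, we derive a criterion for arbitrary static priorities.
\emph{Prices for origin $s$} are numbers $\lambda_e^s\ge0$, defined for $e=s$ and for all links that are not origins, such that
\begin{align}
\sum_{i=0}^n\lambda^s_{e_i}\prod_{j=i}^{n-1}\phi_{e_j}\ge\frac1{F_{e_n}}
\quad\text{for every path }s=e_0\to\cdots\to e_n,\ n\ge0.
\label{eq_price}
\end{align}
Put $\alpha_s=\lambda_s^s\bar a_s>0$ and $\beta_s=\sum_{e\ne s}\lambda_e^sw_e$.

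\begin{Proposition}
\label{prp_price}
Suppose that each origin $s$ has prices with $\alpha_s+\beta_s<1$.
Then $\phi$ stabilizes the instance if either (i) the prices of the links other than origins do not depend on $s$, or (ii) $\beta_s<1/2$ for all $s$.
\end{Proposition}

\emph{Proof:}
We claim that
\begin{align}
q_s>0\quad\Longrightarrow\quad\lambda_s^sf_s+\sum_{e\ne s}\lambda_e^su_e\ge1.
\label{eq_work}
\end{align}
If $f_s=F_s$, use \eqref{eq_price} with $n=0$.
Otherwise take the path of Lemma~\ref{lmm_path}.
Along it, $f_{e_i}\ge\phi_{e_i}u_{e_{i+1}}$ for $i<n$ and $u_{e_i}\ge f_{e_i}$ for $0<i<n$.
So the sum in \eqref{eq_work} is at least $F_{e_n}$ times the sum in \eqref{eq_price}, which proves the claim.

Fix $\varepsilon>0$ so small that $\delta_s:=1-(1+\varepsilon)(\alpha_s+\beta_s)\ge\varepsilon$ for all $s$.
In case (ii), require also $\frac{1-\varepsilon}{1+\varepsilon}-\beta_s\ge\frac12$.
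We subtract the bursts from the queues by setting
\[
b_o(t)=\max_{r\le t}\int_r^t\Big(\frac{A_o}{\bar a_o}-1-\varepsilon\Big),\qquad
y_o=\frac{Q_o}{\bar a_o}-b_o .
\]
Let $B=\max_ob_o$ and $Y=\max\{0,\max_oy_o\}$.
Then
\begin{align}
\dot y_o\le1+\varepsilon-f_o/\bar a_o,\qquad y_o\ge-B,\qquad Q_o\le\bar a_o(Y+B),
\label{eq_y}
\end{align}
and $y_o>0$ implies $Q_o>0$.

For small $\vartheta>0$, the expectation of $\exp\big(\vartheta\int_r^t(A_o/\bar a_o-1-\varepsilon)\big)$ decays exponentially in $t-r$.
Indeed, the Perron eigenvalue of the tilted generator vanishes at $\vartheta=0$ and has derivative $-\varepsilon$ there.
A union bound over integer values of $t-r$ shows that $B(t)$ has an exponential tail, uniformly in $t$ and in the initial mode.
Since $B$ is Lipschitz, a second union bound gives the same property for
\[
B^*(T)=\max_{t\le T}\{B(t)-\eta(T-t)\}\ge B(T)
\]
for any fixed $\eta>0$.
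By \eqref{eq_y}, it now suffices to bound $Y(T)$, for all large $T$, by a fixed multiple of $1+B^*(T)$.

Let $G_s=\sum_{e\ne s}\lambda_e^sN_e$, where $N_e$ is the traffic on internal links that has yet to enter $e$.
Then $0\le G_s\le C$ for a constant $C$.
Let
\[
c_{so}=\bar a_o\sum_{k\text{ from }o}\pi_k\sum_{e\ne o\text{ on route }k}\lambda_e^s,
\qquad\text{so that}\qquad\sum_oc_{so}=\beta_s .
\]
Conservation gives $\dot G_s=\sum_oc_{so}f_o/\bar a_o-\sum_{e\neq s}\lambda_e^su_e$.
Together with \eqref{eq_work} and \eqref{eq_y}, this yields
\begin{align}
\frac d{dt}\Big(\alpha_sy_s+\sum_oc_{so}y_o+G_s\Big)\le-\delta_s
\quad\text{a.e. on }\{y_s>0\}.
\label{eq_drift}
\end{align}

\emph{Case (i).}
Here $c_{so}=c_o$, $G_s=G$, and $\beta_s=\beta$.
By raising the prices $\lambda_s^s$, we may assume that all $\alpha_s$ equal their maximum $\alpha$.
Let $V=\alpha Y+\sum_oc_oy_o+G$.
By \eqref{eq_drift}, $\dot V\le-\varepsilon$ a.e.\ on $\{Y>0\}$, while $V\le C$ on $\{Y=0\}$.
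Hence
\[
\alpha Y(T)-\beta B(T)\le V(T)\le\max\{C,V(0)-\varepsilon T\},
\]
which is the required bound.

\emph{Case (ii).}
Let $\alpha=\min_s\alpha_s$, choose $\gamma\in(0,1)$ with $\gamma\ge2\max_s\beta_s$, and take $\eta=\alpha(1-\gamma)\varepsilon$.
Let $t$ attain
\[
Y^*=\max_{t\le T}\{Y(t)-\varepsilon(T-t)\}\ge Y(T).
\]
We may assume that $Y(t)=y_s(t)>0$.
Let $r$ be the last zero of $y_s$ before $t$, or $r=0$ if there is none.
Integrating \eqref{eq_drift} gives
\begin{align}
\alpha_sY(t)+\delta_s(t-r)\le\alpha_sy_s(r)+\beta_s\big(Y(r)+B(t)\big)+C.
\label{eq_busy}
\end{align}
If $y_s(r)=0$, then $t-r\ge Y(t)/(1+\varepsilon)$ by \eqref{eq_y}.
The left side of \eqref{eq_busy} is then at least $\big(\frac{1-\varepsilon}{1+\varepsilon}-\beta_s\big)Y(t)+\varepsilon(t-r)$, and so
\[
Y(t)+2\varepsilon(t-r)\le\gamma Y(r)+B(t)+2C.
\]
Substituting $Y(r)\le Y^*+\varepsilon(T-r)$ gives $(1-\gamma)Y^*\le B^*(T)+2C$.
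If instead $y_s$ has no zero, then \eqref{eq_busy} gives $\alpha(Y(t)+\varepsilon t)\le Y(0)+B(t)+C$.
Hence $Y^*\le(Y(0)+B^*(T)+C)/\alpha-\gamma\varepsilon T$.
In both cases the required bound holds for large $T$.
\QED

Finally, we exhibit prices for the proportional priorities.

\emph{Proof of Theorem~\ref{thm_1}:}
Set $\lambda_s^s=\rho/w_s$.
For each turn $e\to g$ at a diverging junction, set
\[
\lambda_g^s=\rho\Big(\frac1{w_g}-\frac1{w_e}\Big)\ge0,
\]
and give all other links price zero.
The sum $P_n$ in \eqref{eq_price} satisfies $P_{n+1}=\phi_{e_n}P_n+\lambda^s_{e_{n+1}}$.
At either kind of junction, this recursion takes $\rho/w_{e_n}$ to $\rho/w_{e_{n+1}}$.
Hence $P_n=\rho/w_{e_n}\ge1/F_{e_n}$.

A diverging junction with $j$ branches contributes $\rho\sum_g(1-w_g/w_e)=\rho(j-1)$ to $\beta_s$.
Thus $\alpha_s=\rho$ and $\beta_s=\rho d$, and case (i) of Proposition~\ref{prp_price} gives the first assertion.
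If we price only the junctions reachable from $s$, then $\beta_s=\rho d_s$.
Case (ii) gives the second assertion, since $\hat d+1\le2\hat d$.
\QED

\section{Analysis of arbitrary priority rules}
\label{sec_any}

In this section, we drop (F4) and show that the extra freedom does not improve the guarantee.

\subsection{Model and main result}

Call an instance \emph{unstabilizable} if, from every initial condition, almost surely every trajectory satisfies
\[
\liminf_{t\to\infty}\frac1t\sum_oQ_o(t)>0 .
\]
This covers all static, feedback, randomized, and anticipating rules that obey (F1)--(F3).

Two links are \emph{incomparable} if no directed path contains both.
The \emph{width} $\omega$ of a network is the largest number of pairwise incomparable links that are reachable from a single origin.

\begin{Theorem}
\label{thm_2}
Consider an acyclic single-route network of width $\omega$.
For every $\rho>1/\omega$, it has an unstabilizable instance with load at most $\rho$.
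\end{Theorem}

For a given network, let $\rho_{\rm static}$ be the supremum of the $\rho$ such that each instance with load at most $\rho$ is stabilized by some static priorities.
Let $\rho_{\rm any}$ be the infimum of the loads of its unstabilizable instances.
Lemma~\ref{lmm_exist} implies that $\rho_{\rm static}\le\rho_{\rm any}$.

\begin{Corollary}
\label{cor}
Consider an acyclic single-route network.
\begin{enumerate}[(a)]
\item If $d=0$, then $\rho_{\rm static}=\rho_{\rm any}=1$. Otherwise $\rho_{\rm any}\le1/2$.
\item If the network is a tree and $d\ge1$, then $1/(2\hat d)\le\rho_{\rm static}\le\rho_{\rm any}\le1/(\hat d+1)$.
\item If it is a tree and some origin reaches every diverging junction, then
\[
\rho_{\rm static}=\rho_{\rm any}=\frac1{d+1}.
\]
\end{enumerate}
\end{Corollary}

\emph{Proof:}
Two branches of a diverging junction are incomparable, so $d\ge1$ implies $\omega\ge2$.
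In a tree, origin $s$ reaches $d_s+1$ exits, and these are pairwise incomparable.
Now apply Theorems~\ref{thm_1} and~\ref{thm_2}.
\QED

Part (c) covers every single-route freeway with $d$ off-ramps.
It also covers $n$ flows that share one link and have distinct exits, for which the guaranteed load is $1/n$.

The loss is due to (F3).
Suppose that $\rho<1$ and that a meter limits each origin to the rate $\bar a_o/\rho$.
Starting from empty internal links, traffic can then flow freely, since no link receives more than $w_e/\rho\le F_e$, and each origin is a stable single queue.

\subsection{Proof of Theorem~\ref{thm_2}}

An empty network has to admit a fast burst, because no junction may hold it.
Once admitted, the burst leaves slowly and plugs a link.
We arrange $\omega-1$ such plugs to stop one origin in turn.
The first lemma quantifies the effect of a plug.

\begin{Lemma}
\label{lmm_plug}
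Suppose that $Q_e^k\ge\gamma\theta_e>0$ throughout an interval in which at most $v$ units of class $k$ leave the internal link $e$.
Then at most $v/\gamma+\theta_e$ units of traffic enter $e$ in that interval.
\end{Lemma}

\emph{Proof:}
By (F2), $f_e\le f_e^k/\gamma$, and the content of $e$ rises by at most $\theta_e$.
\QED

The second lemma converts periodic inflows into Markovian ones.
A \emph{schedule} is a cyclic list of segments, each with a constant inflow vector and a nominal duration.
Given a tolerance $\eta>0$, a cycle is \emph{regular} if each segment lasts between $1-\eta$ and $1+\eta$ times its nominal duration.

\begin{Lemma}
\label{lmm_cycle}
Consider a schedule and a set $S$ of origins whose total nominal inflow per cycle is $I$.
Let $V\ge0$ be a function of the state that grows at a bounded rate along trajectories.
Suppose that, for some $c\in(0,I)$, the following hold in every regular cycle:
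\begin{enumerate}[(i)]
\item $V_{\rm end}\le(V_{\rm start}-c)_+$;
\item if $V_{\rm start}=0$, the origins in $S$ release at most $I-c$ units.
\end{enumerate}
Then some Markov-modulated inflow with the same means as the schedule makes the instance unstabilizable.
\end{Lemma}

\emph{Proof:}
Give the segments independent Erlang durations with $N$ stages and the nominal means.
This defines an irreducible finite Markov chain with the required mean inflows.
Let $T_j$ be the length of the $j$th complete cycle.
Put $\xi_j=1+T_j$ if this cycle is irregular, and $\xi_j=0$ otherwise.
The $\xi_j$ are i.i.d., and $\mathsf E\xi_j\to0$ as $N\to\infty$.

By (i), the integer $\lceil V/c\rceil$ never rises over a regular cycle, and it falls if it was positive.
Over an irregular cycle it rises by at most $C\xi_j$, where $C$ does not depend on $N$.
So at most $C\sum_{j\le n}\xi_j+O(1)$ of the first $n$ cycles are regular and start with $V>0$.
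Release rates and the lengths of regular cycles are bounded.
Hence, by (ii), the release from $S$ in $n$ cycles is at most
\[
n(I-c)+C'\sum_{j\le n}\xi_j+O(1),
\]
with $C'$ independent of $N$.
Choose $N$ so that $C'\mathsf E\xi_j<c$.
By the strong law of large numbers, the arrivals are $nI+o(n)$ and the queues in $S$ grow linearly.
\QED

\emph{Proof of Theorem~\ref{thm_2}:}
If $\omega=1$, overload an origin.
Otherwise we may assume $\rho<1$.
Fix $\delta\in(0,1)$ with $1+2\omega\delta<\rho\omega$.
Let $M$ be large; constants in $O(\cdot)$ depend only on the network and on $\delta$.

\emph{Step 1: links.}
Let origin $s$, whose class we call $0$, reach $\omega$ pairwise incomparable links.
Route $0$ contains at most one of them.
Choose $\omega-1$ of them that are off route $0$ and call them \emph{narrow}.
None of them is an origin.
All other links except $s$ are \emph{wide}.

Number the junctions by distinct positive integers that decrease along paths.
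For an internal link $e$ that begins at junction $j(e)$, set $\theta_e=M^{2j(e)}$.
Let $\Theta$ be the total storage, and put
\[
K=M\Theta,\qquad J=K\Theta,\qquad H=MJ .
\]
Origin $s$ has capacity $K$ and constant inflow $\rho K$.
Wide links have capacity $H$.

For a narrow link $x$, consider the internal links that are reachable from $s$ and precede $x$ on some route.
There is at least one: the last turn of a path from $s$ to $x$ is made by a class other than $0$, so it does not start at $s$.
Let $e_x$ be such a link with the largest storage, and set $F_x=\theta_{e_x}/2$.

\emph{Step 2: schedule.}
Fix a narrow link $x$ and a path from $s$ to $e_x$.
Let $g_1\to\cdots\to g_n=e_x$ be the part of this path that starts at its last link on route $0$.
For $i<n$, choose a class $k_i$ that turns from $g_i$ to $g_{i+1}$.
Choose a class $k_n$ that uses both $e_x$ and $x$.
No $k_i$ is class $0$, so all $g_i$ are internal.
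Write $\theta_i=\theta_{g_i}$; then $\theta_{i+1}\le\theta_i/M^2$.

Since $g_i$ is upstream of $x$, incomparability implies that route $k_i$ is wide up to and including $g_i$.
If this route contains a narrow link $x'$ later, then the choice of $e_{x'}$ gives
\begin{align}
\theta_i\le2F_{x'}.
\label{eq_light}
\end{align}

The \emph{phase} of $x$ consists of $n$ bursts, in the order $i=n,n-1,\dots,1$, followed by a pause of nominal duration $1+\delta$.
In burst $i$, the origin of $k_i$ receives inflow at rate $J$.
The nominal volume of the burst is $\theta_n/2$ for $i=n$, and $\theta_i/M$ for $i<n$.
A cycle consists of the $\omega-1$ phases of the narrow links and a last phase.
In the last phase, each origin other than $s$ receives one nominal unit at rate $J$, and the same pause follows.
There are no other inflows.
The tolerance is $1/M$.

The nominal cycle length is $\omega(1+\delta)+O(1/M)$.
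By \eqref{eq_light}, each narrow link $x$ carries $F_x(1+O(1/M))$ units per cycle, so its load is below $1/\omega$.
Wide links have load $O(1/M)$.
Hence the instance has load $\rho$.

\emph{Step 3: the network clears.}
Charge each unit of traffic outside $s$ the amount $1/H$ for each future entry into or departure from a wide link, and $1/F_x$ for a future departure from a narrow link $x$.
Let $V$ be the total charge.
Then $V=0$ exactly when all links other than $s$ are empty.

While $V>0$, charges are paid at rate at least one.
Indeed, if a narrow link is nonempty, apply Lemma~\ref{lmm_path} to it; all links downstream of it are wide.
Otherwise apply the lemma to a nonempty wide link, and use $u_x=f_x$ on the empty narrow links.

Class $0$ adds charge at rate $O(K/H)$.
By \eqref{eq_light}, the bursts of one phase of a regular cycle add at most $1+O(1/M)$.
The pause lasts at least $(1+\delta)(1-1/M)$.
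Therefore each phase of a regular cycle satisfies $V_{\rm end}\le(V_{\rm start}-\delta/2)_+$.
This gives condition (i) of Lemma~\ref{lmm_cycle}.
It also shows that if a regular cycle starts with $V=0$, then so do all its phases.

\emph{Step 4: the bursts must enter.}
Consider the phase of $x$ in such a cycle, and let it start at time $0$.
Its bursts last at most $\Theta/J=1/K$ in total, so $s$ releases at most one unit meanwhile.
Consequently,
\begin{align}
\text{less than $\theta_i$ units appear outside $s$ by the end of burst $i$.}
\label{eq_small}
\end{align}
Let $U_i$ be the set of links other than $s$ that end at a junction numbered at least $j(g_i)$.
We claim that these links stay empty during burst $i$.

They are empty when the burst begins, by induction over the bursts, since $U_i\subseteq U_{i+1}$.
During the burst, they can contain only classes $0$ and $k_i$.
A link of $U_i$ that contains one of these classes is wide, and so is the next link of that class.
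By \eqref{eq_small}, no successor of a link of $U_i$ is full.
So if a link of $U_i$ is nonempty, (F2) and (F3) force a flow of at least $H$ through the junction at its end.

Now treat these junctions from upstream to downstream.
Once the links of $U_i$ further upstream are known to stay empty, traffic reaches the incoming links of a junction at total rate at most $J+K<H$, counting the release from $s$.
The total content of these links, excluding $s$, thus decreases whenever it is positive, and it stays zero.
This proves the claim.
In particular, all of burst $i$ has entered $g_i$ when the burst ends.

\emph{Step 5: the plugs hold.}
We show by downward induction on $i$ that
\begin{align}
\text{at most $6\theta_i/\delta$ units enter $g_i$ during $[0,1-\delta]$.}
\label{eq_hold}
\end{align}
Traffic of class $k_n$ that has left $g_n$ is stored downstream or has entered $x$.
By time $1-\delta$, it amounts to at most $(1-\delta)\theta_n/2+O(\theta_n/M^2)$.
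So $g_n$ holds at least $\delta\theta_n/4$ of this class from the end of burst $n$ until time $1-\delta$.
Lemma~\ref{lmm_plug} and \eqref{eq_small} bound the traffic entering $g_n$ by $4\theta_n/\delta+2\theta_n$, which proves \eqref{eq_hold} for $i=n$.

For $i<n$, the induction hypothesis allows at most $6\theta_i/(\delta M^2)$ units of class $k_i$ to leave $g_i$.
So at least $\theta_i/(2M)$ units remain there after burst $i$.
Lemma~\ref{lmm_plug} and \eqref{eq_small} give the bound $12\theta_i/(\delta M)+2\theta_i$, which proves \eqref{eq_hold}.

Since $g_1$ is on route $0$, origin $s$ releases at most $6\Theta/\delta+\Theta=O(K/M)$ units during $[0,1-\delta]$.
The rest of the phase lasts $2\delta+O(1/M)$.
Summing over the phases, including the last one, we find that $s$ releases at most
\[
K\big(2\delta(\omega-1)+1+\delta+O(1/M)\big)\le K(1+2\omega\delta)<\rho\omega K
\]
units in the cycle.
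Its nominal inflow per cycle exceeds $\rho\omega K$.
Lemma~\ref{lmm_cycle}, with $S=\{s\}$ and a small $c$, completes the proof.
\QED

\section{Analysis of independent inflows and identical links}
\label{sec_robust}

In this section, we show that instability at low load requires neither correlated inflows nor unequal links.

\subsection{Model and main result}

Let $m=2^h$.
The tree $\mathcal T_m$ has a \emph{through} origin $s$, whose inflow is split equally among $m$ classes.
A balanced binary tree of diverging junctions, with $h$ internal links on each route, separates these classes.
Through class $i$ then merges with a \emph{local} origin $o_i$ into a common link $g_i$.
This link diverges into an exit for the through class and an exit $x_i$ for the local class.
Thus $\mathcal T_m$ has $d=2m-1$, and $\mathcal T_1$ is the network of \cite{jw}.

\begin{Theorem}
\label{thm_3}
Allow origins to have several routes.
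\begin{enumerate}[(a)]
\item For $m=2^h\ge512$, the tree $\mathcal T_m$ has an unstabilizable instance with independent two-state on-off inflows and load $18(\ln m)/m$.
\item For every $\rho\in(0,1)$, there is an unstabilizable instance with load at most $\rho$ on an acyclic network with $O(\rho^{-13})$ links, in which all capacities and all internal storage spaces equal one and each junction joins at most three links. Its inflows are correlated.
\end{enumerate}
\end{Theorem}

\subsection{Proof of Theorem~\ref{thm_3}}

First, we bound the through flow of $\mathcal T_m$ under independent local inflows.
Fix $K\ge6$ and $0<\sigma\le1/4$.
All internal links have storage $7$.
Each $x_i$ has capacity $1$, each through exit has capacity $4K$, each $g_i$ has capacity at least $4K$, and all other links have capacity $K$.
The local inflows $A_i$ are independent.
Each switches from $0$ to $K$ at rate $\sigma/3$ and back at rate $K/3$, so its mean $\bar a_i$ is less than $\sigma$.

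\begin{Proposition}
\label{prp_indep}
For these parameters and any inflow to $s$, almost surely every trajectory satisfies
\begin{align}
\limsup_{t\to\infty}\frac1t\int_0^tf_s\le K\Big(1-\frac\sigma{18}\Big)^m+14m(h+2).
\label{eq_indep}
\end{align}
\end{Proposition}

\emph{Proof:}
Let $V_i$ be the local traffic in $o_i$ and $g_i$, plus $Q_{g_i}/(4K)$.
The inflow to $g_i$ is at most $2K$, so $g_i$ can be saturated only when it is full.
If $Q_{g_i}>0$, then (F3) gives $f_{g_i}\ge4K$ or $u_{x_i}=1$, and hence $\dot V_i\le A_i-1/2$.
If $Q_{g_i}=0<Q_{o_i}$, then local traffic enters $g_i$ at rate $K$ and leaves at rate at most $1$; such times form a null set.
Therefore $V_i\le W_i$, where $W_i$ is the fluid queue with inflow $A_i$, service rate $1/2$, and $W_i(0)=V_i(0)$.
In steady state, this queue is empty with its inflow off with probability $1-2\bar a_i\ge1/2$.

Say that $i$ has a \emph{fresh burst} at time $r$ if $W_i(r)=0$ and $A_i$ switches on at $r$ for a duration of at least $3/K$.
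During $[r,r+3/K]$, link $g_i$ receives at most $6$ units and is not saturated.
So $o_i$ stays empty and $3$ local units enter $g_i$.
At least one local unit then remains in $g_i$ throughout $[r+1/2,r+2]$.

Divide time into slots of length $1/2$.
Call the slot that starts at $t$ \emph{covered} if some $i$ has a fresh burst in $[t-3/2,t-1/2]$.
By Lemma~\ref{lmm_plug}, at most $14$ units enter $g_i$ in this slot.
The links between $s$ and $g_i$ store at most $7h$ units, and a fraction $1/m$ of the release from $s$ is bound for $g_i$.
So $s$ releases at most $7m(h+2)$ units in a covered slot.

In steady state, each $i$ covers a given slot independently, with probability at least
\[
\tfrac12\big(1-e^{-\sigma/3}\big)e^{-1}\ge\sigma/18 .
\]
Each $(A_i,W_i)$ is a positive recurrent regenerative process with exponential idle periods, so it converges to its steady state in total variation.
The same then holds for their product, and the ergodic theorem applies.
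The long-run fraction of uncovered slots is thus at most $(1-\sigma/18)^m$.
In these slots $f_s\le K$, and \eqref{eq_indep} follows.
\QED

\emph{Proof of Theorem~\ref{thm_3}(a):}
Take $\sigma=18(\ln m)/m\le1/4$ and $K=m^3$.
Give $s$ an independent on-off inflow with mean $\sigma K=18m^2\ln m$.
The load is $\sigma$.
The right side of \eqref{eq_indep} is at most $m^2+14m(h+2)$, which is less than the mean inflow to $s$.
\QED

Second, we imitate a narrow exit by making many local flows compete for one link of unit capacity.

\emph{Proof of Theorem~\ref{thm_3}(b):}
Let $m=2^h$ be large, and take $n=m^3$ copies of $\mathcal T_m$.
Replace each $g_i$ by a \emph{chain} of $60h$ links in series.
For each $i$, make the $n$ copies of $x_i$ the leaves of a balanced binary tree of merging junctions, called \emph{collector $i$}.
A route in a collector has $3h$ internal links and ends in the common exit.
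All capacities and storage spaces equal one.
The local origins, chains, and collector with index $i$ form \emph{group $i$}.

Each through origin has constant inflow $m^{-1/3}$.
A cycle consists of a rest, $m$ slots, and another rest.
Each rest has nominal duration $nh^3$.
In slot $i$, all local origins of group $i$ receive inflow at rate one for nominal duration $20h$, and a pause of nominal duration $\ell=m^{5/2}$ follows.
The tolerance is $1/4$.

Collector links have load $O(hm^{-1/2})$, so the load of the instance is $m^{-1/3}$.
There are $O(m^4h)$ links.
It therefore suffices to verify the conditions of Lemma~\ref{lmm_cycle} for all large $m$.
Let $S$ be the set of through origins, and let $V$ be the largest amount of local traffic present in any one group.
We will use the fact that
\begin{align}
\text{at most $\tau/m+h$ through units enter a chain in time $\tau$.}
\label{eq_through}
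\end{align}

\emph{Condition (i).}
Suppose that group $i$ still has local traffic at the end of a regular cycle.
Let $\tau\ge3nh^3/4$ be the length of the final rest, and let $D$ be the volume that leaves collector $i$ during it.
Choose a copy whose local origin and chain keep local traffic the longest during this rest.
At every moment of the rest, that origin, that chain, or the collector is nonempty.
By Lemma~\ref{lmm_path}, the sum of $u_e+f_e$ over these links and the chain's through exit is at least one.

During the rest, each of the $O(h)$ chosen links outside the collector carries at most $D+\tau/m+O(h)$ units.
Each of the $O(h)$ levels of the collector carries at most $D+2n$ units.
Hence $\tau\le O(h)(D+n+\tau/m)$, and $D$ is at least a constant times $nh^2$.
The cycle brought at most $25nh$ local units to the group.
So (i) holds with $c=1$.

\emph{Condition (ii).}
Let a regular cycle start with $V=0$.
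Before slot $i$, collector $i$ is empty.
If a chain of group $i$ is nonempty during this time, its last nonempty link has no full successor, so the chain discharges at rate one.
By \eqref{eq_through}, the chain empties during the first rest.
It then stays empty until slot $i$, because its inflow is at most one.

Measure time from the start of slot $i$, which lasts between $40h$ and $2\ell$.
The burst has volume $v\in[15h,25h]$.
We claim that all of it has entered the chain by time $40h$.
Until then, the chain has received at most $40h$ units, so not all of its links are full.
By Lemma~\ref{lmm_path}, it therefore has inflow one whenever the local origin is nonempty.
Suppose that this origin is nonempty at time $40h$, and let $r\le v$ be the last time at which it was empty.
By \eqref{eq_through}, it has since released at least $34h-r$ units.
It has received only $v-r$ units, a contradiction.

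Call a copy \emph{open} if more than $5h$ local units leave its chain $i$ during the slot.
Its route in the collector stores at most $3h$ units, so at least one of its units passes the common exit.
Hence at most $2\ell$ copies are open.
The through origin of each releases at most $2\ell$ units in the slot.

In any other copy, the chain holds at least $10h$ local units from time $40h$ to the end of the slot.
Let $l(t)$ be the least $l\ge1$ such that the first $l$ links of the chain hold at least $l/6$ local units.
It exists, since $l=60h$ qualifies, and link $l(t)$ holds at least $1/6$ of a local unit.
No further local traffic enters the chain, so $l(t)$ is nondecreasing.
The remainder of the slot thus splits into at most $60h$ intervals with constant $l(t)$.
In each of them, $O(h)$ units enter link $l(t)$ by Lemma~\ref{lmm_plug}, and so the through origin releases $O(mh)$ units.
It releases $O(mh^2)$ units in the whole slot.

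Adding the two rests and the $m$ slots, the origins in $S$ release at most
\[
O(n^2h^3)+m\big(4\ell^2+O(nmh^2)\big)=O(m^6h^3)
\]
units in the cycle.
Their nominal inflow is at least $n\cdot m^{-1/3}\cdot m\ell=m^{6+1/6}$.
So (ii) holds for large $m$.
\QED

\section{Numerical example}
\label{sec_example}

We now return to the network of \cite{jw}.
Links 1 and 2 merge into link 3, after which class 1 leaves by link 4 and class 2 by link 5.
By Corollary~\ref{cor}, its guaranteed load is exactly $1/2$.
Table~\ref{tab} lists two instances above this load.

\begin{table}[ht]
\caption{Two instances of the merge-diverge network.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
&$F_1$&$F_2$&$F_3$&$F_4$&$F_5$&$\theta_3$&$\bar a_1$&$\bar a_2$\\\hline
A&4000&2000&4000&4000&2000&any&2400&400\\
B&10000&10000&40000.5&40000&1&7&9900&$<0.25$\\\hline
\end{tabular}
\end{center}
\end{table}

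Instance A has typical highway values, in veh/hr, and load $0.7$.
Take $\phi_1=6/7$ and $\phi_2=1/7$.
The prices $\lambda_s^s=1/(4000\phi_s)$ and $\lambda_5^s=1/4000$ satisfy \eqref{eq_price}, with $\alpha_s=0.7$ and $\beta_s=0.1$.
By Proposition~\ref{prp_price}(i), the instance is stable for all Markov-modulated inflows with these means.
It remains so when both means are scaled to any load below $0.875$.
Thus the price criterion can certify much more than the worst case.

In instance B, link 2 has the on-off inflow of Proposition~\ref{prp_indep} with $K=10^4$ and $\sigma=1/4$, and link 1 has an independent on-off inflow.
The load is $0.99$.
The standing assumptions $F_4,F_5<F_3<F_4+F_5$ of \cite{jw} also hold.
Yet \eqref{eq_indep}, with $m=1$ and $h=0$, bounds the throughput of link 1 by
\[
10^4\cdot\frac{71}{72}+28<9890<\bar a_1
\]
under every priority rule.
The proof of \cite[Lemma 1]{jw} takes the flow out of a queued link 1 to be $\min\{F_1,\phi_1F_3\}$ at all times.
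With the storage bound enforced, this fails while link 3 is full and is discharging slowly.

Exits as narrow as that of instance B are necessary for a large loss on a freeway.
Suppose that all capacities of a freeway lie in $[F,\kappa F]$, and give the mainline priority one.
For each origin, put the price $1/F$ on the origin itself and, if it is an on-ramp, on the mainline link that it enters.
Then \eqref{eq_price} holds and $\alpha_s,\beta_s\le\kappa\rho$.
Proposition~\ref{prp_price}(ii) gives stability for $\rho<1/(2\kappa)$, whatever the length of the freeway.
Theorem~\ref{thm_3}(b) shows that no such bound holds for general acyclic networks.

\section{Concluding remarks}
\label{sec_conclusion}

For acyclic fluid networks with fixed routes, instantaneous spillback, and Markov-modulated inflows, the load that priorities can guarantee over all networks with $d$ binary diverging junctions is $1/(d+1)$.
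Static priorities proportional to the mean flows attain this value.
Feedback and prediction cannot raise it unless the controller is also allowed to hold traffic.

Three questions remain open.
First, for independent on-off inflows, a logarithmic factor separates Theorem~\ref{thm_1} from Theorem~\ref{thm_3}(a).
Second, we determine the guaranteed load of an individual single-route tree only within a factor of two when no origin reaches all diverging junctions, and the gap can be larger in networks whose paths separate and rejoin.
Third, our spillback is instantaneous.
With a finite backward wave speed, one blockage can reach an origin at different times along different paths, and the correct constant may then depend on the number of these paths.

\end{document}
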